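# Optimal Data-Oblivious Pruning for Crowdsourcing Quality Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Das Sarma, Parameswaran and Widom search for maximum likelihood answers to crowdsourced tasks by scanning a list of mappings from response patterns to ratings. The list is fixed before the data is seen. With $R\ge3$ ratings, it grows exponentially in the number $m$ of responses per item. We determine how short such a list can be.

For every fixed $R\ge 2$, the shortest list that always contains a mapping whose log-likelihood per response is within $\epsilon$ of the optimum has size
$$\Theta\Big(\min\{m^{R-1},\,\epsilon^{-1/2}\}^{\,R^2-R-1}\Big),$$
uniformly in $m\ge1$ and $0\le\epsilon\le1$. The lower bound holds even when the optimum is dominance-consistent and the workers are 99% accurate. For $R\ge3$, pruning rules that compare two response patterns at a time cannot reach this size: to preserve the optimum they must keep $2^{\Omega(m^{R-2})}$ mappings. We also obtain tight bounds for variable numbers of responses and for any fixed number of known worker classes. The lower bounds are unconditional, and they concern lists rather than the running time of arbitrary algorithms.

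## 1. Introduction

A requester who buys labels from a crowd knows neither the right answers nor how often the workers err. A standard remedy is to choose the answers and the error rates that together make the observed responses most likely. Expectation-Maximization (EM) [2] guarantees only a local optimum.

Das Sarma, Parameswaran and Widom [1] proposed to find the global optimum by pruning. Suppose product reviews are graded on a three-point scale, each by $m$ workers. Reviews with the same multiset of grades go into one *bucket* and receive one rating. A bucket with higher grades *dominates* one with lower grades and may not be rated below it. The mappings that obey these constraints form a list that does not depend on the data, and the algorithm returns its most likely member. For $m=3,4,5$ the list has 126, 462 and 1716 members, and it continues to grow exponentially.

How far can this approach be pushed? For the three-point scale, stronger dominance rules cannot remove the exponential growth. Nevertheless, the best exact list has $\Theta(m^{10})$ members. If a loss of $\epsilon$ per response is acceptable, the best list that serves all $m$ has $\Theta(\epsilon^{-5/2})$ members.

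| Setting | List in [1] | Shortest exact list | Loss $\epsilon$, $m\to\infty$ |
|---|---|---|---|
| Filtering | $m+2$ | $m$ | $\Theta(\epsilon^{-1/2})$ |
| Filtering, at most $m$ responses | $O(2^m)$ | $\sim 3m^2/\pi^2$ | $\Theta(\epsilon^{-1/2})$ |
| Filtering, two worker classes | not counted | $\Theta(m^9)$ | $\Theta(\epsilon^{-3/2})$ |
| Rating, $R=3$ | $2^{\Theta(m)}$ | $\Theta(m^{10})$ | $\Theta(\epsilon^{-5/2})$ |
| Rating, $R=5$ | $2^{\Theta(m^3)}$ | $\Theta(m^{76})$ | $\Theta(\epsilon^{-19/2})$ |

With the numbers of ratings and worker classes held fixed, we contribute the following.

- We prove a lower bound on the size of every exact or approximate list, however irregular its mappings (Section 4.4). The hard inputs have only $O(1)$ items per bucket on average.
- We construct lists that match this bound up to a constant factor (Sections 4.2 and 4.3). They need no assumption on the workers or the responses.
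- We show that for $R\ge3$, dominance pruning is optimal among pairwise rules, up to the constant in the exponent (Section 4.5).

### 1.1 Related Literature

**Pruning for crowdsourcing.** The model and the list-scanning method come from [1]. That paper argues optimality in detail for filtering, among mappings with better-than-random workers, and states it for rating. We do not rely on either claim. It gives no lower bounds.

**Separable partitions.** Our objective is a minimum entropy partition problem. Optimal partitions can be taken to be separated by hyperplanes [3], or by thresholds in the binary case [4]. Enumerating such partitions is a classical technique [5]. In particular, our upper bound for $\epsilon=0$ is the vector partition bound of Onn and Schulman [6] applied to buckets, and is not new. Aviran and Onn [7] give lower bounds on the number of separable partitions of specially chosen points. Such counts do not bound the size of a list, since a separable partition need not be optimal for any input, and one mapping can be nearly optimal for many inputs.

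**Lattice geometry and approximation.** Buckets form a grid, which is far from general position. Counts are known for subsets of a planar grid cut out by one or two lines [8, 9], and for hyperplanes spanned by lattice points [10]. Our averaging over dual lattice vectors is in the spirit of [10]. The square root in $\epsilon^{-1/2}$ parallels Dudley's approximation of convex bodies by polytopes [11].

**Computational hardness.** Cicalese and Laber [12] prove hardness of approximation for entropy clustering, and Cohen-Addad et al. [13] prove running time lower bounds for $k$-means. These results are conditional and do not give exact exponents for a fixed number of clusters.

**Summary.** To our knowledge, no lower bound on candidate lists for this problem was known, nor was the optimal dependence on $\epsilon$.

## 2. Preliminaries

**Items and Buckets.** Each response is a rating in $[R]$, where $R\ge2$, given by a worker from a known class in $[K]$. The basic model of [1] has $K=1$. There are $h=KR$ response types $i=(k,r)$. For a vector $x\in\mathbb R^h$, let $|x|$ be its coordinate sum, and let $x_{[i]}$ be the sum over the class of $i$.

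A response set $M$ assigns to each of $n$ items $I$ a count vector $M(I)$ in the set $X$ of buckets. There are two designs:

- *fixed:* $X=\{x\in\mathbb Z_{\ge0}^h:|x|=m\}$, and we put $d=h-1$;
- *variable:* $X=\{x\in\mathbb Z_{\ge0}^h:1\le|x|\le m\}$, and we put $d=h$.

Throughout,
$$B=|X|=\Theta(m^d),\qquad D=KR(R-1)-1 .$$
The positive constants $c,C$ and all implied constants depend only on $R$ and $K$. Their values may change from line to line.

**Mapping and Likelihood.** A response matrix $p$ has a column $p_j\in\mathbb R^h_{\ge0}$ for each true rating $j$, summing to 1 within each class. Its *accuracy* is $\min_{j,k}p_j(k,j)$. For a mapping $f$ from items to ratings, let
$$L(f,p)=\frac1{nm}\sum_I\langle M(I),\log p_{f(I)}\rangle,\qquad L(f)=\max_pL(f,p),\qquad \mathrm{OPT}=\max_fL(f).$$
Relabeling the values of $f$ by a permutation leaves $L(f)$ unchanged.

Put $z_j=\frac1{nm}\sum_{f(I)=j}M(I)$. The maximum defining $L(f)$ is attained by the *fitted matrix*, with entries $z_{ji}/z_{j[i]}$. Since $u\log(u/v)\ge2u-2\sqrt{uv}$, every positive matrix $p$ satisfies
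$$L(f)-L(f,p)=\sum_{j,i}z_{ji}\log\frac{z_{ji}}{z_{j[i]}p_{ji}}\ \ge\ \sum_{j,i}\Big(\sqrt{z_{ji}}-\sqrt{z_{j[i]}p_{ji}}\Big)^2. \tag{1}$$

A *bucket mapping* $f:X\to[R]$ rates item $I$ as $f(M(I))$. It is *dominance-consistent* if raising one response by one level never lowers its value.

**Linear Mappings.** For $\theta=(\theta_1,\dots,\theta_R)$ with $\theta_j\in\mathbb R^h$, let $f_\theta(x)$ be the least $j$ that maximizes the *score* $\langle x,\theta_j\rangle$. Only differences of the $\theta_j$ matter. We may therefore take $\theta_1=0$ and view $\theta$ as a point of $\mathbb R^{D+1}$.

Some $f_\theta$ is always optimal. Indeed, let $(f^*,p^*)$ be optimal, and let positive matrices $p$ tend to $p^*$. Then $L(f_{\log p})\ge L(f^*,p)\to\mathrm{OPT}$, and there are only finitely many mappings.

**Problem 2.1 (Shortest List).** An *$\epsilon$-list* is a set of bucket mappings that, for every $M$, contains some $f$ with $L(f)\ge\mathrm{OPT}-\epsilon$. Find the least size $N(m,\epsilon)$ of an $\epsilon$-list.

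**Tools.** Besides Pinsker's inequality, we use three classical facts.

- *Sign patterns* [14]. Any $t$ linear forms on $\mathbb R^{D+1}$ realize $O(t^D)$ patterns in $\{-,0,+\}^t$. For fixed $D$ these can be enumerated in polynomial time.
- *Maximal inequality* [15]. Fix at most $B$ real numbers. The set of $\xi$ for which some interval $[\xi-t,\xi+t]$ contains more than $\lambda t$ of them has length $O(B/\lambda)$.
- *Flatness theorem* [16]. Let $\Gamma$ be a lattice spanning a $d$-dimensional space. If a convex body misses a translate of $\Gamma$, then for some nonzero $w$ in the dual lattice, $\langle w,\cdot\rangle$ varies over the body by at most a constant depending only on $d$.

## 3. Filtering Problem

Filtering is the case $R=2$. With one worker class and $\epsilon=0$, the problem has an exact answer. Its proof introduces a device that we reuse: many items fix the response matrix, while single items probe the other buckets.

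**Theorem 3.1 (Filtering).** Let $R=2$ and $K=1$. Then $N(m,0)=m$ in the fixed design. In the variable design, $N(m,0)=\sum_{t\le m}\varphi(t)\sim3m^2/\pi^2$, where $\varphi$ is Euler's function.

*Proof.* Let $\Phi$ be the set of fractions $x_2/|x|$ for $x\in X$. Both claimed values equal $|\Phi|-1$.

Step 1 (Sufficiency). Up to relabeling, a linear mapping is constant or cuts $\Phi$ between two consecutive fractions. Every mapping is at least as likely as a constant one, because it may use two equal columns. So the $|\Phi|-1$ cuts form a $0$-list.

Step 2 (Necessity). Let $u<v$ be consecutive in $\Phi$. Put $W$ items in each bucket with fraction $u$ or $v$, and one item in every other bucket. On the heavy buckets alone, the likelihood is maximized only by giving one rating to the $u$-buckets and the other to the $v$-buckets. For large $W$, every optimal bucket mapping therefore does this, and its two fitted columns differ.

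An optimal mapping gives every occupied bucket a most likely rating under its fitted matrix. The log-likelihood ratio per response is monotone in the fraction and vanishes at most once. Hence the mapping is the cut between $u$ and $v$, up to relabeling. ∎

## 4. Rating Problem

### 4.1 Formalization

We state the main theorem for any number of classes and for both designs, since the proof is the same.

**Theorem 4.1 (Shortest List).** Fix $R\ge2$ and $K\ge1$. In either design, uniformly in $m\ge1$ and $0\le\epsilon\le1$,
$$N(m,\epsilon)=\Theta\big(\min\{B,\epsilon^{-1/2}\}^{D}\big),$$
where $0^{-1/2}=\infty$.

For large $m$, the lower bound holds on a family of response sets that share the same number $n=O(B)$ of items and the same occupied buckets. Each of them has a dominance-consistent optimum with fitted accuracy at least $0.99$.

### 4.2 Algorithm

The algorithm takes a finite set $T\subset\mathbb R^h$ of *tests*.

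**Algorithm 1.**

1. Enumerate the sign patterns of the forms $\theta\mapsto\langle v,\theta_j-\theta_l\rangle$, for $v\in T$ and $j<l$.
2. For each pattern choose one $\theta$ realizing it, and put $f_\theta$ in the list $\mathbf F_T$.
3. Given $M$, return the most likely member of $\mathbf F_T$ and its fitted matrix.

The list has $O(|T|^D)$ members. With $T=X$ it contains every linear mapping, so $N(m,0)=O(B^D)$, as in [6].

For approximation, let $1/\delta$ be a large integer and use
$$T_\delta=\{e_i\}\cup\{e_i\pm(\nu\delta)^4e_{i'}:\ i\ne i',\ \nu=1,\dots,1/\delta\},$$
where the $e_i$ are the unit vectors. There are $O(1/\delta)$ tests, and they do not depend on $m$.

### 4.3 Proof of Correctness

**Theorem 4.2 (Quadratic Loss).** For all sufficiently small $\delta$, the list $\mathbf F_{T_\delta}$ is a $C\delta^2$-list.

This gives the remaining upper bound of Theorem 4.1. The loss is quadratic because a global optimum cannot have many items near a boundary. Otherwise, moving them across and refitting the matrix would improve it. The next lemma turns this into a bound that remains valid when probabilities are tiny or columns nearly coincide.

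**Lemma 4.1 (One Boundary).** Let $\delta$ be sufficiently small. Let $p,q$ be two columns with entries at least $\delta^2/R$, and put $a=\log p-\log q$. Suppose that $s\in\mathbb R^h_{\ge0}$ has $|s|\le1$, and that for some $E\ge0$ and all $i$,
$$|s_i-s_{[i]}p_i|\le E\sqrt{p_i}+E^2,\qquad|s_i-s_{[i]}q_i|\le E\sqrt{q_i}+E^2. \tag{2}$$
If some $a'$ has the same signs as $a$ on $T_\delta$ and satisfies $\langle s,a'\rangle\le0$, then
$$\langle s,a\rangle\le C(\delta^2+\delta E+\delta^{1/8}E^2).$$

*Proof.* Number the coordinates so that $|a_1|\le\dots\le|a_h|$. Note that $|a_h|\le\log(R/\delta^2)\le\delta^{-1/8}$. We may assume $|a_h|>\delta^2$. Let $i_0$ be the first index with $|a_{i_0}|>\delta^2$.

Step 1 (What the tests reveal). The numbers $a_i$ and $a'_i$ have the same sign. Also, $a_i^2-(\nu\delta)^8a_{i'}^2$ is the product of two tests. Hence, whenever $|a_i|\le|a_{i'}|\ne0$,
$$\Big|\,|a'_i/a'_{i'}|^{1/4}-|a_i/a_{i'}|^{1/4}\Big|\le\delta. \tag{3}$$
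Put $\lambda_i=a'_i/a_i>0$ for $i\ge i_0$. For $i_0\le i\le i'$ we have $|a_i/a_{i'}|\ge\delta^3$, so (3) gives
$$|\lambda_i/\lambda_{i'}-1|\le C\delta|a_{i'}/a_i|^{1/4}\le C\delta^{1/4}.$$

Let $i_1\ge i_0$ be the first index with $|a_{i_1}a_{i_1+1}|>1$, or $h$ if there is none. Rescale $a'$ so that $\lambda_{i_1}=1$. Then every $\lambda_i\le2$, and
$$|\lambda_{\nu+1}-\lambda_\nu|\le C\delta|a_{\nu+1}/a_\nu|^{1/4}\le C\delta^{1/4}\qquad(i_0\le\nu<h). \tag{4}$$
For $i<i_0$, inequality (3) with $i'=i_0$ gives $|a'_i|\le16(|a_i|+\delta^4|a_{i_0}|)\le C\delta^2$. Set $\lambda_i=\lambda_{i_0}$ for these $i$. Then $|a'_i-\lambda_ia_i|\le C\delta^2$ for all $i$.

Step 2 (Summation by parts). Since $\langle s,a'\rangle\le0$,
$$\langle s,a\rangle\le C\delta^2+\sum_is_ia_i(1-\lambda_i)=C\delta^2+\sum_{\nu=i_0}^{h-1}(\lambda_{\nu+1}-\lambda_\nu)P_\nu .$$
Here $P_\nu=\sum_{i\le\nu}s_ia_i$ for $\nu<i_1$, and $P_\nu=-\sum_{i>\nu}s_ia_i$ for $\nu\ge i_1$. Write $\tau=|a_\nu|$ and $\tau'=|a_{\nu+1}|$. By (4), it suffices to prove
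$$|P_\nu|\le C\big(E(\tau/\tau')^{1/4}+\delta^{-1/8}E^2\big). \tag{5}$$

Step 3 (The case $\nu\ge i_1$). Here $\tau\tau'>1$, so $\tau'>1$. Take $i>\nu$ and assume by symmetry that $q_i<p_i$. Then $q_i\le q_i/p_i=e^{-|a_i|}\le e^{-1}$. Eliminating $s_{[i]}$ from (2) gives
$$s_i(1-q_i/p_i)\le2(E\sqrt{q_i}+E^2).$$
Therefore $s_i|a_i|\le C(E|a_i|e^{-|a_i|/2}+\delta^{-1/8}E^2)$. Finally, $|a_i|e^{-|a_i|/2}\le C\tau'^{-1/2}\le C(\tau/\tau')^{1/4}$, which proves (5).

Step 4 (The case $\nu<i_1$). Here $\tau\tau'\le1$. With $\omega=\min(1,\tau')$, this implies
$$\tau\le\sqrt{\tau/\omega}\le(\tau/\tau')^{1/4}\le1 .$$
Restrict attention to one worker class, and let $\sigma$ be the sum of $s$ over it. By the mean value theorem, $p_i-q_i=\mu_ia_i$ for some $\mu_i$ between $p_i$ and $q_i$. By (2), $|s_i-\sigma\mu_i|\le E+E^2$. The class therefore contributes $\sigma\gamma+O(\tau E+E^2)$ to $P_\nu$, where $\gamma$ is the sum of $p_i-q_i$ over its indices $i\le\nu$. Note that $|\gamma|\le R\tau$.

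Suppose $\gamma\ne0$. Both columns sum to 1 on the class, so some $i>\nu$ in the class has $\Delta:=|p_i-q_i|\ge|\gamma|/R$. For this $i$,
$$\Delta=\max(p_i,q_i)(1-e^{-|a_i|})\ge\max(p_i,q_i)\,\omega/2 .$$
So (2) gives $\sigma\Delta\le2E\sqrt{2\Delta/\omega}+2E^2$. Multiplying by $|\gamma|/\Delta$ yields $\sigma|\gamma|\le C(E\sqrt{\tau/\omega}+E^2)$. Summing over the classes proves (5). ∎

*Proof of Theorem 4.2.* Let $p^*$ be an optimal matrix. Put $p=(1-\delta^2)p^*+\delta^2/R$, $\theta=\log p$ and $f=f_\theta$. Then $L(f,p)\ge\mathrm{OPT}-2\delta^2$. Let $f'=f_{\theta'}$ be the list member chosen for the sign pattern of $\theta$.

Fix $j\ne l$. Let $s$ be $\frac1{nm}$ times the sum of $M(I)$ over the items rated $j$ by $f$ and $l$ by $f'$. Then
$$\Lambda_{jl}:=\langle s,\theta_j-\theta_l\rangle\ge0\ge\langle s,\theta'_j-\theta'_l\rangle .$$
Let $g$ be obtained from $f$ by moving only these items to $l$, so that $L(g,p)=L(f,p)-\Lambda_{jl}$. Neither $L(f)$ nor $L(g)$ exceeds OPT. Hence the left side of (1) is at most $G^2:=\Lambda_{jl}+2\delta^2$ for both $f$ and $g$. The count vectors of both mappings thus satisfy
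$$|z_{ti}-z_{t[i]}p_{ti}|\le2G\sqrt{p_{ti}}+G^2\qquad(t\in\{j,l\}).$$
Their count vectors differ by $\pm s$. Subtracting, we obtain (2) for the columns $p_j,p_l$ with $E=4G$.

Lemma 4.1 now gives $G^2\le C(\delta^2+\delta G+\delta^{1/8}G^2)$, so $G\le C\delta$ for small $\delta$. Therefore
$$L(f')\ge L(f,p)-\sum_{j\ne l}\Lambda_{jl}\ge\mathrm{OPT}-C\delta^2. \qquad∎$$

### 4.4 Lower Bound

We choose $\theta$ at random from a small ball and build an input whose near-optimal mappings are all close to $f_\theta$. We then show that a single mapping is close to few of the $f_\theta$. The bound is trivial for bounded $m$, so we assume that $m$ is large.

**Lemma 4.2 (Accurate Workers).** There is a closed ball $U\subset\mathbb R^{D+1}$, independent of $m$, such that every $\theta\in U$ has the following properties.

(a) There is a response matrix $p=p(\theta)$ with entries at least $c$, accuracy at least $0.995$, and $\log p_j-\log p_l=\theta_j-\theta_l$ for all $j,l$.

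(b) The mapping $f_\theta$ is dominance-consistent.

(c) The vectors $\theta_2,\dots,\theta_R$ are linearly independent.

At the center $\theta^0$, each $\theta^0_j$ has coordinate sum zero and is a multiple of a rational vector.

*Proof.* Let $\theta^0_1=0$ and $\theta^0_{j+1}-\theta^0_j=\beta a_j$, where $\beta>0$ and
$$a_j(k,r)=\mathbf 1[r>j]-\frac{R-j}R+\frac{2r-R-1}{R^2}.$$
Each $a_j$ sums to zero. It is strictly increasing in $r$, so raising a response increases $\langle x,\theta^0_l-\theta^0_j\rangle$ for all $l>j$. This gives (b). The increments $a_j(k,r+1)-a_j(k,r)=\mathbf 1[r=j]+2/R^2$ form a nonsingular matrix, which gives (c).

The entry $a_j(k,r)$ is positive for $j<r$ and negative for $j\ge r$. So for each class $k$, the matrix $A_{jr}=\exp(\theta^0_j(k,r)-\theta^0_r(k,r))$ tends to the identity as $\beta\to\infty$. For large $\beta$, setting $p_j(k,r)=A_{jr}(A^{-1}\mathbf 1)_r$ gives (a) with room to spare. All these strict conditions persist near $\theta^0$. ∎

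**Windows.** In the fixed design, let $\mathbb A=\{y:|y|=1\}$, let $V=\{v:|v|=0\}$, and let $\Omega$ be the set of positive vectors in $\mathbb A$. In the variable design, let $\mathbb A=V=\mathbb R^h$, and let $\Omega$ be the set of positive vectors with $1/2<|y|<1$. In both cases the integer points of $m\Omega$ lie in
$$Y=\{x\in X:|x|\ge m/2\}.$$

Under $\theta^0$, all scores tie at a multiple of $\mathbf 1$ in $\Omega$. The vectors $\theta^0_2,\dots,\theta^0_R$ lie in $V$ and are independent. Hence for each $j<l$ there is a nearby point $y_{jl}\in\Omega$ where $j$ and $l$ tie and beat all other ratings. Choose a constant $\rho>0$ such that the closed ball $Q_{jl}\subset\mathbb A$ of radius $5\rho$ about $y_{jl}$ lies in $\Omega$, and $j,l$ beat the others throughout it.

For a given pair $j<l$, let $\phi_\theta$ be the positive multiple of $\langle\cdot,\theta_l-\theta_j\rangle$ whose gradient $e_\theta$ along $\mathbb A$ has unit length. We shrink $U$ once so that, for all pairs and all $\theta,\theta'\in U$:

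- $j$ and $l$ beat the other ratings on $Q_{jl}$ under $\theta$;
- $|\phi_\theta-\phi_{\theta'}|\le\rho$ on $Q_{jl}$;
- $\langle e_\theta,e_{\theta'}\rangle\ge0$.

**Margins.** The *margin* of a bucket $x$ is $\frac1m\min_{j\ne l}|\langle x,\theta_j-\theta_l\rangle|$. Call $\theta$ *$\kappa$-sparse* if, for every $t>0$, at most $\kappa Bt$ buckets of $Y$ have margin at most $t$. In that case, any $u$ buckets of $Y$ have total margin at least $u^2/(2\kappa B)$. Let $\operatorname{dist}(f,g)$ be the number of buckets of $Y$ on which $f$ and $g$ differ.

**Lemma 4.3 (Sparsity).** There is a constant $\kappa\ge1$ such that a uniformly random $\theta\in U$ is $\kappa$-sparse with probability at least $0.9$.

*Proof.* Fix $j<l$, and move along a line by adding $\xi\mathbf 1$ to $\theta_l$. This adds $\xi$ to every number $\langle x/|x|,\theta_l-\theta_j\rangle$. So the number of $x\in Y$ with $|\langle x,\theta_l-\theta_j\rangle|\le tm$ is at most the number of points in $[\xi-2t,\xi+2t]$ from a fixed multiset of $|Y|$ reals.

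By the maximal inequality, the set of $\xi$ for which this exceeds $\kappa Bt/R^2$ for some $t$ has length $O(1/\kappa)$. Integrate over parallel lines and sum over the pairs. ∎

**Lemma 4.4 (Forcing).** There is a constant $m_0$ with the following property. Let $m\ge m_0$, let $\kappa\ge1$ be arbitrary, and let $\theta\in U$ be $\kappa$-sparse. Then there is a response set $M_\theta$ on which every bucket mapping $g$ has a relabeling $g'$ with
$$L(f_\theta)-L(g)\ge c\left(\frac{\operatorname{dist}(g',f_\theta)}{\kappa B}\right)^2. \tag{6}$$
Its occupied buckets are exactly $Y$. Its number of items is $O(\kappa B)$ and does not depend on $\theta$. The fitted accuracy of $f_\theta$ is at least $0.99$.

*Proof.* Write $p=p(\theta)$, and let $\bar p_j=p_j/K$, which is a probability vector. For $l\ne j$, Pinsker's inequality gives $\langle\bar p_j,\log p_j-\log p_l\rangle\ge1$. So there is a constant $\rho_0<1/4$, less than half of every entry of $p$, such that:

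(P) If $\|y-\bar p_j\|_\infty\le\rho_0$ and $\|q-p\|_\infty\le\rho_0$, then $l=j$ is the unique maximizer of $\langle y,\log q_l\rangle$.

Step 1 (Construction). Let $W=\lceil C_0\kappa\rceil$ for a large constant $C_0$. Put one *probe* item in every bucket of $Y$. Let $S_j$ be the sum of the probes that $f_\theta$ rates $j$, and put $t_j=WBm+|S_j|$. The vector
$$t_j\bar p_j-S_j=WBm\,(\bar p_j+O(1/W))$$
is positive and has sum $WBm$. Round it to a nonnegative integer vector with the same sum. Sort these responses by type and deal them cyclically to $WB$ *anchor* items, so that each receives $m$ responses.

Every anchor $x$ of rating $j$ has $x/m=\bar p_j+O(1/W+1/m)$, so $f_\theta(x)=j$ by (P). The items rated $j$ therefore have total count vector $t_j\bar p_j+O(1)$. This gives the accuracy claim. The number of items is $n=|Y|+RWB$.

Now let $g$ be a bucket mapping, and let $q$ attain $L(g)$.

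Step 2 (Far matrices). Suppose some $p_j$ is at sup-distance more than $\rho_0$ from every column of $q$. Let $H_0$ be the sum of $\langle y,\log(Ky)\rangle$ over all anchors, where $y=x/m$. An anchor rated $l$ contributes $\langle y,\log(Ky)\rangle-\mathrm{KL}(y\,\|\,q_l/K)$ to $nL(g,q)$, and probes contribute at most zero. Pinsker's inequality, applied to the anchors of $j$, gives
$$nL(g,q)\le H_0-cWB .$$
On the other hand,
$$nL(f_\theta,p)\ge H_0-CWB(1/W+1/m)^2-CB .$$
So $L(f_\theta)-L(g)\ge c$, which implies (6).

Step 3 (Near matrices). Otherwise, we can relabel $g$ and $q$ so that $\eta=\|q-p\|_\infty\le\rho_0$. Let $u=\operatorname{dist}(g,f_\theta)$. We may assume $u\ge1$. The count vectors from Step 1 and Pinsker's inequality give
$$n\big(L(f_\theta,p)-L(f_\theta,q)\big)\ge cWB\eta^2-C\eta .$$
Under $q$, no anchor gains from a change of rating, by (P). Each changed probe loses at least its margin minus $C\eta$. Thus
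$$n\big(L(f_\theta,q)-L(g,q)\big)\ge\frac{u^2}{2\kappa B}-C\eta u .$$
Adding the two bounds and minimizing over $\eta$,
$$n\big(L(f_\theta)-L(g)\big)\ge\frac{u^2}{2\kappa B}-\frac{Cu^2}{WB}\ge\frac{u^2}{4\kappa B}$$
when $C_0$ is large. Dividing by $n=O(\kappa B)$ proves (6). ∎

The next lemma says that, for most $\theta$, the mapping $f_\theta$ determines the direction of $\theta$ to within $O(1/B)$. For $d\ge2$, this is much finer than the grid spacing $1/m$.

**Lemma 4.5 (Separation).** For large $m$, a uniformly random $\theta\in U$ satisfies the following with probability at least $0.9$. For every $\theta'\in U$,
$$\min_{\lambda\in\mathbb R}\|\theta'-\lambda\theta\|\le C\zeta,\qquad\text{where }\ \zeta=\frac{\operatorname{dist}(f_\theta,f_{\theta'})+1}B .$$

*Proof.* Fix $j<l$ and write $e=e_\theta$.

Step 1 (Thin cylinders contain buckets). For a large constant $H$, let
$$Z=\{v+te:\ v\in V,\ v\perp e,\ \|v\|\le\rho m,\ 0\le t\le Hm^{1-d}\}.$$
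The integer points of $m\mathbb A$ form a translate of the fixed lattice $\Gamma=V\cap\mathbb Z^h$. Suppose a translate of $Z$ in $m\mathbb A$ misses them. By the flatness theorem, some nonzero dual vector $w$ satisfies
$$2\rho m\|w_\perp\|+Hm^{1-d}|\langle w,e\rangle|\le C,$$
where $w_\perp$ is the part of $w$ orthogonal to $e$. For large $m$ we have $\|w_\perp\|\le C/m\le\|w\|/2$. Therefore $\|w\|\le Cm^{d-1}/H$, and $e$ is within angle $C/(m\|w\|)$ of $\pm w$.

If $d=1$, no such $w$ exists for large $H$. Suppose $d\ge2$. The projection of $\theta_l-\theta_j$ to $V$ has bounded density and bounded support, so $e$ has bounded density on the unit sphere of $V$. The probability that such a $w$ exists is then at most
$$C\sum_{0<\|w\|\le Cm^{d-1}/H}(m\|w\|)^{1-d}\le C/H .$$
Fix $H$ so that, with probability at least $0.9$, every translate of $Z$ contains an integer point, for all pairs $j<l$. Assume that this event holds.

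Step 2 (Each boundary is determined). Let $y_0$ be the projection of $y_{jl}$ onto the hyperplane $\{\phi_\theta=0\}$ of $\mathbb A$. It lies within $\rho$ of $y_{jl}$. Let $\alpha\le\rho$ be the maximum of $|\phi_{\theta'}|$ on the disc of radius $2\rho$ about $y_0$ in this hyperplane.

Then $|\phi_{\theta'}(y_0)|\le\alpha$, and the part of $e_{\theta'}$ orthogonal to $e$ has length at most $\alpha/(2\rho)$. It follows that $\|e_{\theta'}-e\|\le C\alpha$ and that $|\phi_{\theta'}-\phi_\theta|\le C\alpha$ on $Q_{jl}$. Since $Q_{jl}$ spans $\mathbb R^h$, there is a number $\lambda_{jl}$ with
$$\theta'_l-\theta'_j=\lambda_{jl}(\theta_l-\theta_j)+O(\alpha). \tag{7}$$

Say $\phi_{\theta'}(y_1)=-\alpha$ at a point $y_1$ of the disc; the other sign is symmetric. The cylinder
$$\{y_1+v+te:\ v\in V,\ v\perp e,\ \|v\|\le\rho,\ 0<t<\alpha/2\}$$
lies in $Q_{jl}$, and $\phi_\theta>0>\phi_{\theta'}$ on it. After scaling by $m$, it contains at least $\lfloor\alpha m^d/(4H)\rfloor$ disjoint translates of $Z$. Each holds a bucket of $Y$ that $f_\theta$ rates $l$ and $f_{\theta'}$ rates $j$. Hence $\alpha\le C\zeta$.

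Step 3 (One common scale). Recall that $\theta_1=\theta'_1=0$. For $1<j<l$, apply (7) to the three pairs from $\{1,j,l\}$. This gives
$$(\lambda_{1l}-\lambda_{jl})\theta_l-(\lambda_{1j}-\lambda_{jl})\theta_j=O(\zeta).$$
By Lemma 4.2(c) and compactness of $U$, we get $\lambda_{1l}=\lambda_{1j}+O(\zeta)$. Thus $\theta'=\lambda_{12}\theta+O(\zeta)$. For $R=2$, this is (7) itself. ∎

*Proof of the lower bound in Theorem 4.1.* Call $\theta$ *good* if it satisfies the conclusions of Lemmas 4.3 and 4.5. Good points occupy at least $0.8$ of $U$.

Let $\mathbf F$ contain an $\epsilon$-optimal mapping for $M_\theta$ for every good $\theta$. Close $\mathbf F$ under relabeling, at the cost of a factor $R!$. By (6), every good $\theta$ has some $g\in\mathbf F$ with $\operatorname{dist}(g,f_\theta)\le C\sqrt\epsilon\,B$.

If the same $g$ serves $\theta$ and $\theta'$, then $\operatorname{dist}(f_\theta,f_{\theta'})\le2C\sqrt\epsilon\,B$. By Lemma 4.5, all points served by $g$ lie within $C(\sqrt\epsilon+1/B)$ of one line in $\mathbb R^{D+1}$. This tube meets $U$ in volume $O((\sqrt\epsilon+1/B)^D)$. Hence
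$$|\mathbf F|\ge c\,(\sqrt\epsilon+1/B)^{-D}.$$
The remaining claims follow from Lemmas 4.2 and 4.4. ∎

Because the proof bounds a volume, it also applies to random lists that succeed with probability $1/2$ on every input.

### 4.5 Limits of Dominance

In this section $K=1$ and the design is fixed. A *pairwise rule* names two buckets $x,y$ and two ratings $j,l$. It discards every mapping with $f(x)=j$ and $f(y)=l$. Dominance pruning is a set of such rules.

Call a dominance-consistent mapping *essential* if, for some input occupying all buckets, it is the unique optimal bucket mapping up to relabeling and has fitted accuracy at least $0.99$. A set of rules is *safe* if it discards no essential mapping. We make this requirement weak on purpose, so that the lower bound covers all stronger notions of correctness. Dominance pruning is safe by definition.

**Theorem 4.3 (Pairwise Rules).** Fix $R\ge3$ and let $m$ be large. Every safe set of pairwise rules keeps $2^{\Omega(m^{R-2})}$ mappings. Dominance pruning keeps $2^{O(m^{R-2})}$.

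*Proof.* Step 1 (Many ties). Choose a bucket $x^0$ within $O(1)$ of $my_{12}$. Put $\theta_2=\theta^0_2-\xi\mathbf 1$, where $\xi=\langle x^0,\theta^0_2\rangle/m=O(1/m)$. Choose $\theta_3,\dots,\theta_R$ generically, close to their values in $\theta^0$. Then $\theta$ is interior to $U$, and only ratings 1 and 2 can tie at a bucket.

Let $S$ be the set of buckets at which 1 and 2 tie for the top score. By rationality, the lattice $\Gamma_0=\{v\in\Gamma:\langle v,\theta^0_2\rangle=0\}$ has rank $R-2$, and it does not depend on $m$. Since $S\supseteq(x^0+\Gamma_0)\cap mQ_{12}$, we have $|S|\ge cm^{R-2}$.

Step 2 (Every tie-breaking survives). Consider any of the $2^{|S|}$ mappings $g$ that agree with $f_\theta$ outside $S$ and take values in $\{1,2\}$ on $S$. Let $x,y$ be buckets. Distinct buckets are linearly independent, so a small perturbation $\theta'\in U$ of $\theta$ can break any ties at $x$ and $y$ as $g$ does, while leaving no tie anywhere.

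Such a $\theta'$ is $\kappa$-sparse for some $\kappa$. By Lemmas 4.2 and 4.4, $f_{\theta'}$ is essential. It agrees with $g$ at $x$ and $y$, so no safe rule on these buckets discards $g$.

Step 3 (Counting dominance-consistent mappings). Fixing $x_4,\dots,x_R$ divides $X$ into at most $(m+1)^{R-3}$ slices. In a slice, use the coordinates $(x_3,\,x_2+x_3)$. Each set $\{f\ge j\}$ is then upward closed. It is described by a monotone lattice path, for which there are at most $4^{m+1}$ choices. So there are at most $4^{(R-1)(m+1)^{R-2}}$ dominance-consistent mappings. ∎

## 5. Extensions

### 5.1 Variable number of responses

Suppose items receive up to $m$ responses from one worker class. Then $B=\Theta(m^R)$, and Theorem 4.1 gives
$$N(m,\epsilon)=\Theta\big(\min\{m^R,\epsilon^{-1/2}\}^{R^2-R-1}\big),$$
where the loss is still normalized by $nm$. For filtering, Theorem 3.1 replaces the $O(2^m)$ mappings of [1] by about $3m^2/\pi^2$, and no shorter exact list exists.

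### 5.2 Worker classes

Suppose each item receives $m$ responses in total from $K$ known classes, in any proportion. For fixed $K$ and $R$, Theorem 4.1 gives
$$N(m,\epsilon)=\Theta\big(\min\{m^{KR-1},\epsilon^{-1/2}\}^{KR(R-1)-1}\big).$$
In particular, exact filtering needs $\Theta(m^{(2K-1)^2})$ mappings. The authors of [1] observed that their method becomes impractical as classes are added. The quadratic exponent shows that every exact data-oblivious list suffers from such growth.

## 6. Conclusions

For fixed numbers of ratings and worker classes, we determined the size of the shortest data-oblivious list up to a constant factor, for every $m$ and every loss $0\le\epsilon\le1$. In the basic model with three or more ratings, that size is polynomial in $m$, while every safe set of pairwise rules leaves exponentially many mappings.

We have not optimized the constants, so the results do not promise a speedup for very small $m$. The lower bounds also leave room for algorithms that use the bucket counts to decide which mappings to examine. It remains open how much such algorithms can save, and how many buckets a local rule must inspect to leave only polynomially many mappings.
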